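\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oF}{\overline F}
\newcommand{\oX}{\overline X}

\begin{document}

\title[Large portfolios with elliptical copula]{Tail Asymptotics of Large Portfolios of Heavy-Tail Risks with Elliptical Copula}
\author{Claude}
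\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite sequence of non-negative risks with a common regularly varying tail of index $\alpha>1$, joined by an elliptical copula whose radius is of Weibullian type with exponent $\gamma\le2$. The correlation matrix is positive definite, with correlations bounded away from one, and is otherwise arbitrary. We prove that the single big jump approximation holds for all long-only portfolios at once, whatever their dimension, up to an additive error $x^{-\kappa+o(1)}$ at level $x$. The index solves $\kappa=\alpha\,(\kappa/(1+(\kappa-1)\rho))^{\gamma/2}$, where $1/\rho$ is the limit of the quadratic programming constants $\lambda_i$ of hidden regular variation; it is infinite if $(\gamma,\rho)=(2,0)$. It is best possible for every such correlation matrix. For equal positive correlations we obtain an exact two-term formula. For the Gaussian copula, Nagaev's large deviation theorem holds uniformly over all subsets of the risks if and only if $\lambda_i/\log i\to\infty$. For stationary, non-negative and non-increasing correlations this is Berman's condition.
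\end{abstract}

\maketitle

\section{Introduction}

Insurance claims, operational losses and asset returns often have regularly varying tails \citep{EKM1997}, and elliptical copulas are a standard way to join them. If the radius of the copula has a Weibullian tail with exponent $\gamma$, the risks are asymptotically independent, and their joint extremes in a fixed dimension are well understood. \citet{Hashorva2010} computed the residual dependence indices. \citet{DF2024}, for the Gaussian copula, and \citet{WL2024}, for a Weibullian-type radius, studied the sub-cones on which at least $i$ risks are large. With marginal index $\alpha$ and correlation matrix $\Sigma$, the index on the $i$-th sub-cone is
\begin{equation}\label{eq:lambda}
\alpha_i=\alpha\lambda_i^{\gamma/2},\qquad \lambda_i=\inf_{|S|=i}\lambda_S,\qquad \lambda_S=\min_{\vk x\ge\vk 1}\vk x^\top\Sigma_S^{-1}\vk x .
\end{equation}

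These indices leave no trace in the first-order tail of a fixed portfolio. Let the risks $X_j\ge0$ have tail $\oF$, and let the weights $\pi_j>0$ have sum one. Asymptotic independence gives the single big jump approximation
\begin{equation}\label{eq:sbj}
\pk{\sum_j\pi_jX_j>x}\sim B_\pi(x):=\sum_j\oF(x/\pi_j),\qquad x\to\infty,
\end{equation}
which contains neither $\Sigma$ nor $\gamma$. For $\alpha>1$ the right side tends to zero with the largest weight, which suggests that any tail risk can be diversified away. Real portfolios have many components, so one needs to know up to which dimension Eq.\eqref{eq:sbj} is valid, and what replaces it afterwards.

For independent risks the answer is the theorem of \citet{Nagaev1969}; see \citet{DDS2008} for general big jump domains. \citet{Tang2006} and \citet{Liu2009} extended it to forms of negative dependence, which exclude a Gaussian copula with a single positive correlation. \citet{MW2013} and \citet{MR2021} treat stationary sequences under weak dependence conditions. For Gaussian copulas and conditionally independent risks, \citet{AR2008}, \citet{FR2010} and \citet{HK2014} consider a number of terms that is fixed or has a fixed distribution. Large portfolio asymptotics for default indicators in factor models are given by \citet{GKS2007} and \citet{BJZ2008}. We know of no earlier result that determines the range of Eq.\eqref{eq:sbj} for an arbitrary correlation matrix, even in the Gaussian case.

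In this paper we show that the sequence $(\lambda_i)$ decides the question. We consider infinitely many identically distributed risks with $\alpha>1$ and correlations bounded away from one. Our contribution has three parts.
\begin{enumerate}
\item Eq.\eqref{eq:sbj} holds uniformly over all portfolios up to an additive term $x^{-\kappa+o(1)}$. The index $\kappa$ is explicit, depends on $\Sigma$ only through $\lim_i\lambda_i$, and cannot be improved for any $\Sigma$. This gives the critical dimension for equally weighted portfolios.
\item For equal positive correlations, we identify the additional term up to a factor $1+o(1)$.
\item For the Gaussian copula, Nagaev's theorem holds uniformly over all subsets of the risks exactly when $\lambda_i/\log i\to\infty$.
\end{enumerate}
The main tool is a bound for Gaussian order statistics in terms of the $\lambda_i$. Its proof uses the interpolation method of \citet{Slepian1962} and \citet{Kahane1985}. In the spirit of the smooth maximum of \citet{Chatterjee2005}, we apply it to a smoothing of the variational formula of \citet{RU2000}. Entrywise comparison inequalities for order statistics are due to \citet{DHJL2017}; our bound needs no entrywise ordering.

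Section \ref{sec:pre} introduces the model and the bound for order statistics. Section \ref{sec:main} states the main results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The proofs are collected in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The letter $S$ denotes a finite non-empty subset of $\mathbb N$. We write $X_{S,(1)}\ge X_{S,(2)}\ge\cdots$ for the order statistics of $(X_j)_{j\in S}$, and $\oX_S$ for their average. A \emph{portfolio} $\pi$ is a finite family of weights $\pi_j>0$ with sum one, and $X_\pi=\sum_j\pi_jX_j$ is its loss. The standard normal density and tail are $\varphi$ and $\overline\Phi$. Limits are taken as $x\to\infty$ unless another variable is named. Positive constants $c,C$ may change from line to line, and never depend on $x$, $S$ or $\pi$.

\subsection{Elliptical sequences with Weibullian-type radius}
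Let $\Sigma=(\rho_{jl})_{j,l\ge1}$ be a correlation matrix whose finite principal submatrices $\Sigma_S$ are positive definite. Let $(G_j)$ be a centred Gaussian sequence with covariance $\Sigma$, let $W>0$ be independent of it, and put
\[
Z_j=WG_j,\qquad j\ge1 .
\]
By \citet{Schoenberg1938}, every infinite centred elliptical sequence with dispersion matrix $\Sigma$ and no atom at the origin has this form. The radius $R$ of a pair $(Z_j,Z_l)$ has the tail
\[
\Psi(z):=\pk{R>z}=\E\exp\left(-\frac{z^2}{2W^2}\right),\qquad z\ge0 .
\]
The risks are $X_j=f(Z_j)$ with $f=F^{\leftarrow}\circ H$, where $H$ is the distribution function of $Z_1$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $F$ is a distribution on $[0,\infty)$ with $\oF\in\RV_{-\alpha}$, $\alpha>1$. Its mean is $\mu$.
\item[(A2)] $-\log\Psi(z)\sim Lz^\gamma$ as $z\to\infty$, for some $L,\gamma>0$.
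\item[(A3)] $\sup_{j\ne l}\rho_{jl}<1$.
\end{itemize}
Assumption (A2) covers the Weibullian-type tails $Cz^\beta\exp(-Lz^\gamma)$ of \citet{WL2024}. Rescaling $W$ does not change the copula, so we take $L=1/\gamma$. The Gaussian copula is the case $W=1$.

\begin{lemma}\label{lem:tails}
$(a)$ Let $z(y)=H^{-1}(F(y))$. Then $X_j>y$ if and only if $Z_j>z(y)$. Moreover $z(y)^\gamma\sim\alpha\gamma\log y$ as $y\to\infty$, and $\log f(z)\sim z^\gamma/(\alpha\gamma)$ as $z\to\infty$.

$(b)$ We have $\gamma\le2$. If $\gamma=2$, the essential supremum of $W$ is $1$. If $\gamma<2$ and $1/p=1/\gamma-1/2$, then $-\log\pk{W>w}\sim w^p/p$ as $w\to\infty$.
\end{lemma}

\subsection{Quadratic programming and order statistics}
Define $\lambda_S$ and $\lambda_i$ by Eq.\eqref{eq:lambda}. The sequence $(\lambda_i)$ is non-decreasing, with $\lambda_1=1$ and $\lambda_2=2/(1+\sup_{j\neq l}\rho_{jl})>1$. Put
\begin{equation}\label{eq:rho}
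\rho:=\lim_{i\to\infty}\frac1{\lambda_i}\in[0,1),\qquad s_m:=\frac1m\sum_{i=1}^m\lambda_i^{-1/2},
\end{equation}
so that $s_m\downarrow\sqrt\rho$. For $j\in S$ we write $G_j=\ip{\vk v_j}{\vk\xi}$, where $\vk\xi$ is a standard normal vector and the $\vk v_j$ are unit vectors with Gram matrix $\Sigma_S$.

\begin{lemma}\label{lem:geom}
$(a)$ $\lambda_S=\min\{|\vk y|^2:\ip{\vk y}{\vk v_j}\ge1,\ j\in S\}$, and $1/\lambda_S$ is the minimum of $\pi^\top\Sigma_S\pi$ over probability vectors $\pi$ on $S$.

$(b)$ For a unit vector $\vk y$, fewer than $i$ indices satisfy $\ip{\vk y}{\vk v_j}>\lambda_i^{-1/2}$.

$(c)$ If $c_j\in[0,1]$ and $\sum_jc_j\le m$, then $|\sum_jc_j\vk v_j|\le ms_m$.
\end{lemma}

The next inequality has the form of a union bound over $q$-tuples of equi-correlated variables. However, $q$ need not be an integer, and $\Sigma$ is arbitrary.

\begin{proposition}\label{prop:order}
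For $1\le m\le|S|$, $u\ge0$ and every real $q\ge1$,
\[
\pk{G_{S,(m)}>u}\le\left(\frac{\e|S|}{m}\right)^q\exp\left(-\frac{q}{1+(q-1)s_m^2}\cdot\frac{u^2}2\right).
\]
\end{proposition}

\section{Main results}\label{sec:main}

With $\rho$ from Eq.\eqref{eq:rho}, define
\[
a(q)=\alpha\left(\frac{q}{1+(q-1)\rho}\right)^{\gamma/2},\qquad q\ge1 .
\]
For an integer $q$, this is the index $\alpha_q$ of the equi-correlation matrix with correlation $\rho$. If $(\gamma,\rho)\ne(2,0)$, then $a$ is increasing and strictly concave, $a(1)=\alpha>1$, and $a(q)/q\to0$ as $q\to\infty$. Hence the equation
\begin{equation}\label{eq:kappa}
a(\kappa)=\kappa
\end{equation}
has a unique solution. It satisfies $\kappa>\alpha$, and $a(q)>q$ for $1\le q<\kappa$. If $(\gamma,\rho)=(2,0)$, we set $\kappa=\infty$.

Our first theorem shows that $\kappa$ is the tail index of the risk that survives diversification in the worst case.

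\begin{theorem}\label{thm:main}
Assume (A1)--(A3).

$(a)$ For every $q<\kappa$, uniformly over all portfolios $\pi$,
\[
\pk{X_\pi>x}=(1+o(1))\sum_j\oF(x/\pi_j)+O(x^{-q}).
\]

$(b)$ If $\kappa<\infty$, then
\[
\inf_{d\ge1}\ \sup_{|S|=d}\pk{\oX_S>x}=x^{-\kappa+o(1)} .
\]
In particular, $(a)$ is false for every $q>\kappa$.
\end{theorem}

\begin{corollary}\label{cor:dim}
Assume (A1)--(A3), and let $\theta_c=(\kappa-\alpha)/(\alpha-1)$. The relation
\[
\pk{\oX_S>x}\sim|S|\,\oF(|S|x)\quad\text{uniformly over all $S$ with }|S|\le x^\theta
\]
holds if $0<\theta<\theta_c$ and fails if $\theta>\theta_c$.
\end{corollary}

\begin{remark}
a) The proof of $(a)$ uses $\Sigma$ only through a lower bound for $\lambda_2$ and upper bounds for the $s_m$, and $s_m\le k/m+\lambda_k^{-1/2}$ for every $k$. Fix $F$, $W$, an integer $k$, and numbers $\lambda>1$ and $\rho\in(0,1)$. Then $(a)$ also holds uniformly over all finite positive definite correlation matrices of dimension at least $k$ with $\lambda_2\ge\lambda$ and $\lambda_k\ge1/\rho$.

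b) A condition such as (A3) is needed. If the risks come in identical pairs, the constant in Eq.\eqref{eq:sbj} is multiplied by $2^{\alpha-1}$ for equal weights.
\end{remark}

For the equi-correlation matrix we can find the second term exactly. In this case $G_j=\sqrt\rho\,Y+\sqrt{1-\rho}\,\xi_j$ with independent standard normal $Y,\xi_1,\xi_2,\dots$. Since $\lambda_i=i/(1+(i-1)\rho)$, the common correlation is the $\rho$ of Eq.\eqref{eq:rho}.

\begin{theorem}\label{thm:two}
Assume (A1), (A2) and $\rho_{jl}=\rho\in(0,1)$ for all $j\ne l$. Let $M=\E[X_1\mid W,Y]$. Then $\pk{M>\cdot\,}\in\RV_{-\kappa}$, and uniformly over all portfolios $\pi$,
\[
\pk{X_\pi>x}\sim\sum_j\oF(x/\pi_j)+\pk{M>x}.
\]
\end{theorem}

Nagaev's theorem concerns a finer regime, in which $x$ may stay fixed while the dimension grows. By Theorem \ref{thm:main}$(b)$ it cannot hold uniformly in $S$ when $\kappa<\infty$. For the Gaussian copula, the growth rate of the sub-cone indices gives the exact criterion.

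\begin{theorem}\label{thm:nagaev}
Assume (A1), (A3) and $W=1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $x_0>0$,
\begin{equation}\label{eq:nagaev}
\sup_{x\ge x_0}\left|\frac{\pk{\oX_S>\mu+x}}{d\,\oF(dx)}-1\right|\to0\quad\text{as }d\to\infty,
\end{equation}
uniformly over the sets $S$ with $|S|=d$.
\item[(ii)] $\lambda_i/\log i\to\infty$ as $i\to\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:berman}
In Theorem \ref{thm:nagaev}, let $\rho_{jl}=r(|j-l|)$. If $r(h)\log h\to0$ as $h\to\infty$, then (i) holds. Conversely, suppose that $r$ is non-negative and non-increasing, and that Eq.\eqref{eq:nagaev} holds for $S=\{1,\dots,d\}$ and every $x_0>0$. Then $r(h)\log h\to0$.
\end{corollary}

\begin{remark}
The condition $r(h)\log h\to0$ is the one under which \citet{Berman1964} showed that Gaussian maxima behave as in the independent case. It allows every polynomial rate of decay, and hence long memory.
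\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussian copula]
For $\gamma=2$ and $\rho>0$,
\[
\kappa=1+\frac{\alpha-1}{\rho},\qquad\theta_c=\frac1\rho-1 .
\]
Thus the critical dimension does not depend on $\alpha$. This $\kappa$ is the hypercontractive exponent of \citet{Nelson1973}, whose inequality gives $\E M^q<\infty$ for $q<\kappa$ in the equi-correlated case.
\end{example}

\begin{example}[Laplace copula]
For $\gamma=1$, Eq.\eqref{eq:kappa} becomes $\rho\kappa^2+(1-\rho)\kappa=\alpha^2$. For the Danish fire losses, \citet{WL2024} use $\alpha=1.8$ with either a Gaussian copula of correlation $0.64$ or a Laplace copula of correlation $0.36$. Equi-correlated sequences with these parameters have $\kappa=2.25$ and $\kappa\approx2.24$. In both models, Eq.\eqref{eq:sbj} fails for $x^{0.6}$ equally weighted risks.
\end{example}

\begin{example}[Uncorrelated risks]
If $\Sigma$ is the identity and $\gamma<2$, then $\kappa=\alpha^{2/(2-\gamma)}$. The average of a very large number of uncorrelated risks therefore keeps the tail index $\alpha^2$ under a Laplace copula, while under the Gaussian copula it converges to a constant.
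\end{example}

\begin{example}[A network of risks]
Index the risks by a countable tree in which every vertex has infinite degree, and let $\rho_{jl}=r^{\operatorname{dist}(j,l)}$ with $0<r<1$. A set of $i$ vertices spans fewer than $i$ edges, so Lemma \ref{lem:geom}$(a)$ with equal weights gives $1/\lambda_i\le r^2+3/i$. The neighbours of one vertex give $1/\lambda_i\ge r^2$. Hence $\rho=r^2$, although every risk has correlation $r$ with infinitely many others. An entrywise comparison with an equi-correlation matrix would give the wrong index.
\end{example}

\section{Conclusion}\label{sec:con}

Under (A1)--(A3), the constants $\lambda_i$ of hidden regular variation also control aggregation in high dimension. Their limit fixes the worst tail index of a large portfolio and the dimension at which the single big jump approximation breaks down. For the Gaussian copula, their growth decides whether Nagaev's theorem holds. For a general $\Sigma$ we have found the second term only on the logarithmic scale and for the worst portfolios, and we have not treated the boundary $\theta=\theta_c$. Risks with $\alpha\le1$, short positions, and elliptical copulas that do not extend to all dimensions, including all those with $\gamma>2$, are not covered.

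\section{Proofs}\label{sec:proofs}

We shall use the Chernoff bound for $G_j+G_l$,
\begin{equation}\label{eq:pair}
\pk{G_j>u,\,G_l>u}\le\e^{-u^2/(1+\rho_{jl})}\le\e^{-\lambda_2u^2/2},\qquad u\ge0,\ j\ne l .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
$(a)$ The variable $Z_1$ is distributed as $R$ times the cosine of an independent uniform angle. Hence $c_\eps\Psi((1+\eps)z)\le\pk{Z_1>z}\le\Psi(z)$ for each $\eps>0$, and $-\log\pk{Z_1>z}\sim z^\gamma/\gamma$. The claims follow because $H$ is continuous and strictly increasing and $-\log\oF(y)\sim\alpha\log y$.

$(b)$ As $z\to\infty$, $-2z^{-2}\log\Psi(z)$ tends to $(\operatorname{ess\,sup}W)^{-2}$. This gives the first two claims. De Bruijn's Tauberian theorem \citep[Theorem 4.12.9]{BGT1987} says the following for a random variable $V>0$, $B>0$ and $0<\nu<1$. If $-\log\E\e^{-sV}\sim Bs^\nu$ as $s\to\infty$, then
\[
-\log\pk{V\le v}\sim(1-\nu)\nu^{\nu/(1-\nu)}B^{1/(1-\nu)}v^{-\nu/(1-\nu)},\qquad v\downarrow0 .
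\]
Apply it with $V=W^{-2}$, $\nu=\gamma/2$ and $B=2^{\nu}/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
The least value of $|\vk y|^2$ subject to $\ip{\vk y}{\vk v_j}=x_j$, $j\in S$, is $\vk x^\top\Sigma_S^{-1}\vk x$. This gives the first formula in $(a)$, and $(b)$ follows from it. Let $\vk v$ be the point of the convex hull of the $\vk v_j$ nearest to the origin. Every feasible $\vk y$ has $1\le\ip{\vk y}{\vk v}\le|\vk y||\vk v|$, and $\vk v/|\vk v|^2$ is feasible. So $\lambda_S=|\vk v|^{-2}$, which is the second formula. By $(b)$, the $i$-th largest of the $\ip{\vk y}{\vk v_j}$ is at most $\lambda_i^{-1/2}$ for each unit vector $\vk y$. Thus $\sum_jc_j\ip{\vk y}{\vk v_j}\le\sum_{i\le m}\lambda_i^{-1/2}$, which proves $(c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Put $d=|S|$ and $D_m=1+(q-1)s_m^2$. If $m=d$, then $G_{S,(m)}$ is at most the average of the $G_j$. That average has variance at most $s_m^2\le D_m/q$, and the claim follows.

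Let $m<d$, and define
\[
\phi(\vk z)=\min_{t\in\mathbb R}\Big\{t+\frac1m\sum_{j\in S}\log(1+\e^{z_j-t})\Big\},\qquad\vk z\in\mathbb R^S .
\]
Keeping only the $m$ largest coordinates shows that $\phi(\vk z)\ge z_{(m)}$. Taking $t=\log(d/m)$ shows that $\phi(\vk0)\le\log(\e d/m)$. The minimizer is the unique $t$ for which the numbers $c_j=1/(1+\e^{t-z_j})$ have sum $m$, and it is a smooth function of $\vk z$. With $b_j=c_j(1-c_j)$,
\[
\partial_j\phi=\frac{c_j}m,\qquad\partial_j\partial_l\phi=\frac1m\Big(b_j\ind{j=l}-\frac{b_jb_l}{\sum_ib_i}\Big).
\]
Let $\bar{\vk v}=m^{-1}\sum_jc_j\vk v_j$. Then $\sum_{j,l}\rho_{jl}\,\partial_j\phi\,\partial_l\phi=|\bar{\vk v}|^2$, and
\[
\sum_{j,l}\rho_{jl}\,\partial_j\partial_l\phi=\frac1m\min_{\vk y}\sum_jb_j|\vk v_j-\vk y|^2\le\frac1m\sum_jc_j|\vk v_j-\bar{\vk v}|^2=1-|\bar{\vk v}|^2 .
\]
Since $q\ge1$, and $|\bar{\vk v}|\le s_m$ by Lemma \ref{lem:geom}$(c)$, we get
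\[
\sum_{j,l}\rho_{jl}\,\partial_j\partial_l\e^{q\phi}\le q\big(1+(q-1)|\bar{\vk v}|^2\big)\e^{q\phi}\le qD_m\e^{q\phi}.
\]
Let $h(s)=\E\exp(q\phi(\sqrt s\,\vk G_S))$. The first two derivatives of $\phi$ are bounded, so Gaussian integration by parts gives $h'(s)\le qD_mh(s)/2$. Hence $h(s)\le(\e d/m)^q\e^{qD_ms/2}$. By Markov's inequality,
\[
\pk{G_{S,(m)}>u}\le(\e d/m)^q\exp\big(qD_ms/2-q\sqrt s\,u\big).
\]
Choose $\sqrt s=u/D_m$.
\end{proof}

Next we transfer this bound to the risks.

\begin{lemma}\label{lem:order}
Let $q\ge1$ and $0<b<a(q)$. There are $k$ and $C$ such that
\[
\pk{X_{S,(m)}>y}\le C(|S|/m)^q\,y^{-b}\qquad\text{for all }S,\ k\le m\le|S|,\ y>0 .
\]
\end{lemma}

\begin{proof}
Choose $k$ such that $\Lambda=q/(1+(q-1)s_k^2)$ satisfies $\alpha\Lambda^{\gamma/2}>b$. For large $y$, conditioning on $W$ and using Proposition \ref{prop:order} bounds the probability by $(\e|S|/m)^q\Psi(\sqrt\Lambda\,z(y))$. The last factor is $y^{-\alpha\Lambda^{\gamma/2}+o(1)}$. For bounded $y$ it suffices to enlarge $C$.
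\end{proof}

Suppose now that $\kappa<\infty$. For a portfolio $\pi$ and $\delta\ge0$, put
\[
t_j=x/\pi_j,\qquad N_\delta=\#\{j:X_j>t_j^{1-\delta}\},\qquad S_n=\{j:2^{-n-1}<\pi_j\le2^{-n}\}
\]
for $n\ge0$. Note that $t_j\ge x$, $\sum_jt_j^{-1}=1/x$ and $\sum_n2^{-n}|S_n|\le2$. We call a quantity \emph{negligible} if, for some $c>0$, it is
\[
O\big(x^{-c}(B_\pi(x)+x^{-\kappa})\big)\quad\text{uniformly in }\pi .
\]
For each $c>0$ and large $x$ we have $\sum_jt_j^{-\alpha-2c}\le x^{-c}B_\pi(x)$, so such sums are negligible.

Let $q_0=(1+\kappa)/2$. Strict concavity gives $a(q_0)>(\alpha+\kappa)/2$. We can therefore fix $b_0<a(q_0)$ and $\delta_0,c_0>0$ with
\[
b_0(1-\delta_0)=\frac{\alpha+\kappa}2+c_0,\qquad\alpha(1-\delta_0)>1 .
\]
H\"older's inequality with exponents $2q_0$ and $2q_0/\kappa$ gives
\begin{equation}\label{eq:Q}
Q:=\Big(\sum_jt_j^{-b_0(1-\delta_0)/q_0}\Big)^{q_0}\le\Big(\sum_jt_j^{-\alpha-2c_0}\Big)^{1/2}\Big(\sum_jt_j^{-1}\Big)^{\kappa/2}.
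\end{equation}
The right side is at most $x^{-c_0/2}(B_\pi(x)x^{-\kappa})^{1/2}$, so $Q$ is negligible.

The following lemma rules out two big jumps. To avoid a sum over all pairs, we first reveal most of the Gaussian noise, as in sprinkling arguments in percolation. This leaves a short list of candidates.

\begin{lemma}\label{lem:two}
If $\kappa<\infty$, there is $\delta\in(0,\delta_0)$ such that $\E[N_\delta\ind{N_\delta\ge2}]$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: there are few candidates.} Let $N^{(n)}$ count the indices of $S_n$ that contribute to $N_{\delta_0}$. We apply Lemma \ref{lem:order} with $(q_0,b_0)$. Since $q_0>1$ and $t_j\ge2^nx$ on $S_n$,
\[
\E(N^{(n)}-k)_+=\sum_{m>k}\pk{N^{(n)}\ge m}\le C|S_n|^{q_0}(2^nx)^{-b_0(1-\delta_0)} .
\]
As $t_j<2^{n+1}x$ on $S_n$, the sum of these bounds over $n$ is at most $CQ$. Also $\E N^{(n)}\le2^{n+1}\oF(2^{n(1-\delta_0)})\le C2^{-cn}$. Hence $\sum_{n>n_x}\E N^{(n)}=O(x^{-\kappa-1})$ for a suitable integer $n_x=O(\log x)$. With $K=k(n_x+1)$, we conclude that
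\begin{equation}\label{eq:list}
\E(N_{\delta_0}-K)_+\ \text{is negligible}.
\end{equation}

\emph{Step 2: splitting the noise.} Choose $\eps\in(0,1/2)$ with $(1-2\eps)^\gamma>1-\delta_0$. Then choose $\eta\in(0,1)$ with $\alpha(\eps/\sqrt\eta)^\gamma>\kappa+1$, and put
\[
\sigma^2=1-\eta+\eta/\lambda_2<1 .
\]
Finally choose $\zeta\in(\max(\sigma,1-\eps),1)$, and $\delta\in(0,\delta_0)$ with $1-\delta>\zeta^\gamma$.

Let $z_j=(\alpha\gamma\log t_j)^{1/\gamma}$. For fixed $s>0$ we have $z(t_j^s)\sim s^{1/\gamma}z_j$ and $\Psi(sz_j)=t_j^{-\alpha s^\gamma+o(1)}$, uniformly in $j$ and $\pi$. For large $x$, every index counted by $N_\delta$ therefore satisfies $Z_j>\zeta z_j$.

Write $G_j=\sqrt{1-\eta}\,G_j'+\sqrt\eta\,G_j''$, where $G',G''$ are independent copies of $G$, independent of $W$. Let
\[
\mathcal L=\{j:WG_j'>(1-2\eps)z_j\}.
\]
For large $x$, $|\mathcal L|$ is stochastically smaller than $N_{\delta_0}$. So $\pk{|\mathcal L|>K}$ is negligible by Eq.\eqref{eq:list}. Moreover
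\[
\pk{\sqrt\eta\,WG''_j>\eps z_j\text{ for some }j}\le\sum_jt_j^{-\kappa-1}\le x^{-\kappa-1}.
\]
Outside this last event, $Z_j>\zeta z_j$ implies $j\in\mathcal L$.

\emph{Step 3: pairs in the list.} Condition on $(W,G')$, and put
\[
h_j=\eta^{-1/2}\big(\zeta z_j/W-\sqrt{1-\eta}\,G'_j\big)_+ .
\]
By Eq.\eqref{eq:pair} with $u=\min(h_j,h_l)$, the conditional probability that $Z_j>\zeta z_j$ and $Z_l>\zeta z_l$ is at most $\e^{-\lambda_2h_j^2/2}+\e^{-\lambda_2h_l^2/2}$. If $|\mathcal L|\le K$, the sum over pairs in $\mathcal L$ is at most $K\sum_j\e^{-\lambda_2h_j^2/2}$. For $s\ge0$,
\[
-\frac{\lambda_2h_j^2}2\le-s\Big(\frac{\zeta z_j}W-\sqrt{1-\eta}\,G_j'\Big)+\frac{s^2\eta}{2\lambda_2}.
\]
Taking $s=\zeta z_j/(W\sigma^2)$ and integrating gives $\E\e^{-\lambda_2h_j^2/2}\le\Psi(\zeta z_j/\sigma)$. This is at most $t_j^{-\alpha-c}$ for large $x$, because $\zeta>\sigma$. As $K=O(\log x)$, it follows that $\pk{N_\delta\ge2}$ is negligible. The proof is completed by
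\[
\E[N_\delta\ind{N_\delta\ge2}]\le K\pk{N_\delta\ge2}+\E(N_{\delta_0}-K)_+ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(a)$]
Lemmas \ref{lem:order} and \ref{lem:two} use only that $\lim_ms_m^2\le\rho$. If $\kappa=\infty$, we may therefore replace $\rho=0$ by a positive number so small that the corresponding $\kappa$ exceeds $q$. Thus we assume $\kappa<\infty$.

Since $\E N_0=B_\pi(x)$ and $N_0\le N_\delta$,
\begin{equation}\label{eq:lower}
\pk{X_\pi>x}\ge\pk{N_0\ge1}\ge B_\pi(x)-\E[N_\delta\ind{N_\delta\ge2}].
\end{equation}
With Lemma \ref{lem:two}, this proves the lower bound.

For the upper bound, take $\max(q,1)<q_1<\kappa$ and $q_1<b<a(q_1)$. Lemma \ref{lem:order} provides $k$ such that $\|X_{S,(m)}\|_{q_1}\le C(|S|/m)^{q_1/b}$ for $m\ge k$. Since $q_1/b<1$, the sum of these norms over $m$ is at most $C|S|$. By Minkowski's inequality,
\[
T:=\sum_n2^{-n}\sum_{m\ge k}X_{S_n,(m)}\quad\text{satisfies}\quad\|T\|_{q_1}\le C .
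\]
Fewer than $k$ risks of each $S_n$ are left out of $T$. An index $j\in S_n$ that is not counted by $N_\delta$ has $\pi_jX_j\le2^{-n\delta}x^{1-\delta}$. Hence on $\{N_\delta\le1\}$,
\[
X_\pi\le\max_j\pi_jX_j+T+Cx^{1-\delta}.
\]
For large $x$ this gives
\[
\pk{X_\pi>x}\le B_\pi\Big(x-\frac{2x}{\log x}\Big)+\pk{T>\frac x{\log x}}+\pk{N_\delta\ge2}.
\]
The first term is $(1+o(1))B_\pi(x)$ uniformly in $\pi$, by regular variation. The second is $O(x^{-q})$, and the third is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(b)$ and Corollary \ref{cor:dim}]
Uniformly for $d\le x^\theta$ we have $d\oF(dx)=d^{1-\alpha}x^{-\alpha+o(1)}$. If $\theta<\theta_c$, this dominates $x^{-q}$ for some $q<\kappa$. So $(a)$ gives the first half of the corollary. The second half follows from $(b)$ with $d=\lfloor x^\theta\rfloor$. The upper bound in $(b)$ follows from $(a)$, since $d\oF(dx)\to0$ as $d\to\infty$. It remains to prove the lower bound in $(b)$.

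Put $D=1+(\kappa-1)\rho$. By strict concavity,
\[
\tau:=a'(\kappa)=\frac{\gamma(1-\rho)}{2D}<\frac{\kappa-\alpha}{\kappa-1},\qquad\text{so}\qquad\theta_0:=\frac\tau{1-\tau}<\theta_c .
\]
Fix $\theta\in(\theta_0,\theta_c)$. For $d\le x^\theta$, the first half of the corollary gives $\pk{\oX_S>x}\ge x^{-\kappa}$ for large $x$. So let $d>x^\theta$. Fix $\eps>0$ with $(1+\eps)\theta_0<\theta$, and let $\eta>0$ be small. All estimates below are uniform in $d$.

\emph{Step 1: choice of $S$.} There are a set $S$ with $|S|=d$ and a unit vector $\vk v$ such that
\[
c_j:=\ip{\vk v}{\vk v_j}\ge\sqrt{(\rho-\eta)_+},\qquad j\in S.
\]
For $\rho>0$ this follows from $\lambda_d\le1/\rho$ and Lemma \ref{lem:geom}$(a)$. For $\rho=0$, take any $S$, add a dimension, and let $\vk v$ be orthogonal to all $\vk v_j$.

Fix $k$ with $1/\lambda_k\le\rho+\eta$. By Lemma \ref{lem:geom}$(b)$, the set $S'=\{j\in S:c_j^2\le\rho+\eta\}$ has more than $d-k$ elements. For $j\in S'$ write $\vk v_j=c_j\vk v+(1-c_j^2)^{1/2}\vk v_j'$, and correspondingly
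\[
G_j=c_jY+(1-c_j^2)^{1/2}G'_j,
\]
where $Y=\ip{\vk v}{\vk\xi}$ is independent of the standard normal variables $G_j'$.

Let $r_\eta=(2\eta/(1-\rho-\eta))^{1/2}$. For each $j\in S'$, fewer than $k$ indices $l\in S'$ have $\ip{\vk v_j'}{\vk v_l'}>r_\eta$. Indeed, the vector $\vk y=\sqrt{(\rho-\eta)_+}\,\vk v+\sqrt{2\eta}\,\vk v_j'$ satisfies $\ip{\vk y}{\vk v_l}>|\vk y|^2\ge\rho+\eta$ for each such $l$, and Lemma \ref{lem:geom}$(b)$ applies to $\vk y/|\vk y|$.

\emph{Step 2: choice of levels.} Let $\ell=(1+\eps)\log x$ and $A=\gamma\kappa\ell/(1-\tau)$, and put
\[
w=A^{1/\gamma-1/2},\quad y=\sqrt{\frac{\kappa\rho A}D},\quad g=\sqrt{\frac{(1-\rho)A}{\kappa D}},\quad u=\sqrt\rho\,y+\sqrt{1-\rho}\,g .
\]
Then $u^2=AD/\kappa$. Using $\kappa=\alpha(\kappa/D)^{\gamma/2}$, we find
\begin{equation}\label{eq:levels}
\frac{(wu)^\gamma}{\alpha\gamma}=(1+\theta_0)\ell,\qquad\frac{g^2}2=\theta_0\ell,\qquad\Big(\frac1\gamma-\frac12\Big)A+\frac{y^2}2=\kappa\ell .
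\end{equation}
Let $N=\#\{j\in S':G_j'>g\}$. Then $\E N=d\,\e^{-\theta_0\ell+o(\ell)}\to\infty$. Step 1 and the first inequality of Eq.\eqref{eq:pair}, applied to $G'$, give
\[
\E N^2\le k\,\E N+d^2\e^{-g^2/(1+r_\eta)} .
\]
The Paley--Zygmund inequality yields $\pk{N\ge\E N/2}\ge\e^{-r_\eta g^2-o(\ell)}$. By independence, Lemma \ref{lem:tails}$(b)$ and Eq.\eqref{eq:levels},
\[
\pk{W>(1-\eta)w,\ Y>y,\ N\ge\E N/2}\ge\e^{-(\kappa+2r_\eta\theta_0+o(1))\ell}.
\]
On this event, each index counted by $N$ has $Z_j\ge(1-O(\eta))wu$. By Lemma \ref{lem:tails}$(a)$,
\[
\log\oX_S\ge-\theta_0\ell+(1-O(\eta))(1+\theta_0)\ell-o(\ell).
\]
This exceeds $\log x$ when $\eta$ is small in terms of $\eps$. Letting $\eta\downarrow0$ and then $\eps\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Given $\mathcal F=\sigma(W,Y)$, the risks are independent and identically distributed. So $\oX_{\{1,\dots,d\}}\to M$ almost surely as $d\to\infty$. Theorem \ref{thm:main} and exchangeability then give
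\begin{equation}\label{eq:Mlog}
\pk{M>x}=x^{-\kappa+o(1)} .
\end{equation}

\emph{Step 1: the derivative of the conditional mean.} We have $M=M(W,Y)$, where
\[
M(w,y)=\int f(wu)\varphi(g)\,dg,\qquad u=\sqrt\rho\,y+\sqrt{1-\rho}\,g .
\]
Let $J(w)=w^p/p$ if $\gamma<2$. If $\gamma=2$, let $J=0$ and consider only $w\le1$. Put $V(w,y)=J(w)+y^2/2$. Lemma \ref{lem:tails}$(b)$ gives
\begin{equation}\label{eq:V}
\E\e^{sV(W,Y)}<\infty,\qquad s<1 .
\end{equation}
Young's inequality says that $(wv)^\gamma/\gamma\le J(w)+v^2/2$ for $v\ge0$. Take $v=u_+\sqrt{\kappa/D}$ with $D=1+(\kappa-1)\rho$, and complete the square. This gives
\begin{equation}\label{eq:young}
\frac{(wu_+)^\gamma}{\alpha\gamma}\le\frac{V(w,y)}\kappa+\frac{g^2}2-c_1(g-c_2y)^2,
\end{equation}
where $c_1=\kappa\rho/(2D)$ and $c_2=\kappa^{-1}\sqrt{(1-\rho)/\rho}$.

Now let $\ell=\log x$. For small $\eps>0$ and large $x$, consider
\[
\mathcal R=\{(w,y):V(w,y)\le(\kappa+2\eps)\ell,\ M(w,y)\ge x\}.
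\]
In this step and the next, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\eps$. We have $\log f(z)\le(1+\eps)z_+^\gamma/(\alpha\gamma)+C_\eps$ for all $z$, and $y^2=O(\ell)$ on $\mathcal R$. Hence Eq.\eqref{eq:young} shows that on $\mathcal R$,
\[
\frac{f(wu)\varphi(g)}{M(w,y)}\le\exp\Big(C\eps\ell-\frac{c_1}2(g-c_2y)^2\Big).
\]
The left side is a probability density in $g$. It has mass $1-o(1)$ on a window $|g-c_2y|=O(\sqrt{\eps\ell})$, and its mean is $c_2y+O(\sqrt{\eps\ell})$. Moving the dependence on $y$ into $\varphi$ by a change of variables, we see that $\partial_y\log M$ is $\sqrt{\rho/(1-\rho)}$ times this mean.

At some point of the window, $f(wu)\ge x/2$. Since $w=O(\ell^{1/\gamma-1/2})$, this forces $u\ge c\sqrt\ell$ there. For small $\eps$ we obtain
\begin{equation}\label{eq:deriv}
y\ge c\sqrt\ell\qquad\text{and}\qquad\partial_y\log M(w,y)=(1+O(\sqrt\eps))\frac y\kappa\qquad\text{on }\mathcal R .
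\end{equation}

\emph{Step 2: regular variation.} The function $M(w,\cdot)$ is smooth and increases strictly from $\inf f$ to $\infty$. Let $y_x(w)$ solve $M(w,y)=x$, so that $\pk{M>x}=\E\overline\Phi(y_x(W))$. Call $w$ \emph{good} if $V(w,y_x(w))\le(\kappa+\eps)\ell$.

Suppose that $M>x$ and $V(W,Y)\le(\kappa+\eps)\ell$. Then $(W,y_x(W)_+)\in\mathcal R$. So $0<y_x(W)<Y$ by Eq.\eqref{eq:deriv}, and $W$ is good. By Eqs.\eqref{eq:Mlog} and \eqref{eq:V}, the values of $W$ that are not good therefore contribute $o(\pk{M>x})$.

If $w$ is good, then $(w,y)\in\mathcal R$ for $y_x(w)\le y\le y_x(w)+1$. On this interval, Eq.\eqref{eq:deriv} and Mills' ratio give
\[
-\partial_y\log\overline\Phi(y)=(\kappa+O(\sqrt\eps))\,\partial_y\log M(w,y).
\]
For fixed $s>1$ and large $x$, the interval contains $y_{sx}(w)$. Hence $\overline\Phi(y_{sx}(w))=s^{-\kappa+O(\sqrt\eps)}\overline\Phi(y_x(w))$. Integrating over $w$ and letting $\eps\downarrow0$ proves that $\pk{M>\cdot\,}\in\RV_{-\kappa}$.

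\emph{Step 3: the two-term formula.} Put $\Delta=B_\pi(x)+\pk{M>x}$. By Eq.\eqref{eq:Mlog}, negligible quantities are $o(\Delta)$. Take $\delta$ from Lemma \ref{lem:two}, let $y_j=t_j^{1-\delta}$, and define
\[
X'=\sum_j\pi_jX_j\ind{X_j\le y_j},\qquad U=\sum_jy_j^{-1}\E[X_j\ind{X_j>y_j}\mid\mathcal F].
\]
Let $M'=\E[X'\mid\mathcal F]$. Since $\pi_jy_j\le x^{1-\delta}$,
\begin{equation}\label{eq:U}
\E[N_\delta\mid\mathcal F]\le U,\qquad0\le M-M'\le x^{1-\delta}U .
\end{equation}

For $s,u\ge0$ we have $\pk{G_1>u\mid Y}\le\exp(s\sqrt\rho\,Y+s^2(1-\rho)/2-su)$. Take the $q_0$-th moment, optimize in $s$, and average over $W$. As in Lemma \ref{lem:order}, this gives $\|\pk{X_1>y\mid\mathcal F}\|_{q_0}\le Cy^{-b_0/q_0}$. Since $b_0>q_0$, Minkowski's inequality yields
\[
\|\E[X_1\ind{X_1>y}\mid\mathcal F]\|_{q_0}\le Cy^{1-b_0/q_0}.
\]
Thus $\E U^{q_0}\le CQ$ with $Q$ from Eq.\eqref{eq:Q}, and $\pk{U>1/\log x}$ is negligible.

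Fix $\eps\in(0,1/3)$. Given $\mathcal F$, the terms of $X'$ are independent and lie in $[0,x^{1-\delta}]$. By Bernstein's inequality,
\[
\pk{|X'-M'|>\eps\max(x,M')}\le2\e^{-\eps^2x^\delta/3}.
\]
By Eq.\eqref{eq:U} and Step 2,
\[
\pk{N_\delta\ge1,\ M>\eps x,\ U\le1/\log x}\le\frac{\pk{M>\eps x}}{\log x}=o(\Delta).
\]
Combine these bounds with Lemma \ref{lem:two}. Outside an event of probability $o(\Delta)$, uniformly in $\pi$, we have $|X'-M|\le2\eps\max(x,M)$, and one of two cases occurs:
\begin{itemize}
\item $N_\delta=0$ and $X_\pi=X'$;
\item $N_\delta=1$, $M\le\eps x$ and $X_\pi\le\max_j\pi_jX_j+3\eps x$.
\end{itemize}
Consequently
\[
\pk{X_\pi>x}\le\pk{M>(1-2\eps)x}+B_\pi((1-3\eps)x)+o(\Delta).
\]
Outside the same event, $\{M>x/(1-2\eps)\}$ and $\{N_0\ge1\}$ are disjoint, and each implies $X_\pi>x$. With Eq.\eqref{eq:lower},
\[
\pk{X_\pi>x}\ge\pk{M>x/(1-2\eps)}+B_\pi(x)-o(\Delta).
\]
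Let $\eps\downarrow0$ and use the regular variation of both tails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nagaev}]
(ii)$\Rightarrow$(i). Here $\kappa=\infty$, so Theorem \ref{thm:main}$(a)$ covers the range $x\ge d$. Let $x_0\le x\le d$. Limits are now taken as $d\to\infty$, uniformly over $|S|=d$, and we write $X_{(m)}=X_{S,(m)}$. Since $s_m\le m^{-1/2}+\lambda_{\lceil\sqrt m\rceil}^{-1/2}$, condition (ii) gives
\[
\omega_m:=\frac1{s_m^2\log m}\to\infty\quad\text{as }m\to\infty .
\]

\emph{Step 1: all but a few risks obey the law of large numbers.} We claim that for all $\eps,A>0$ there is $k\ge3$ such that $T_k=\sum_{m\ge k}X_{(m)}$ satisfies
\begin{equation}\label{eq:trim}
\pk{|T_k-d\mu|>4\eps d}=O(d^{-A}).
\end{equation}
Fix $\nu\in(1/\alpha,1)$, and $\eta\in(0,1)$ with $1+3\eta<\alpha\nu$. If $\eps_0>0$ is small enough, then $z((d/m)^\nu)^2/2\ge(1+3\eta)\log(\e d/m)$ for all $m\le\eps_0d$. Apply Proposition \ref{prop:order} with $q=1+\eta/s_m^2$. For $3\le m\le\eps_0d$ it gives
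\[
\pk{X_{(m)}>(d/m)^\nu}\le\exp\big(-\eta^2\omega_m\log m\,\log(\e d/m)\big)\le d^{-\eta^2\omega_m}.
\]
Choose $k$ with $\eta^2\omega_m\ge A+1$ for $m\ge k$. With probability at least $1-d^{-A}$, we then have $X_{(m)}\le(d/m)^\nu$ for all $k\le m\le\eps_0d$. On this event, with $b=(2/\eps_0)^\nu$ and $d$ large,
\[
-kb\le T_k-\sum_{j\in S}\min(X_j,b)\le\frac{\eps_0^{1-\nu}}{1-\nu}\,d .
\]
Take $\eps_0$ so small that the right side is at most $\eps d$ and $\E\min(X_1,b)\ge\mu-\eps$.

The function $\min(f,b)$ is bounded and non-decreasing. It lies between two smooth non-decreasing Lipschitz functions whose Gaussian means differ by at most $\eps$. Let $h$ be one of them. By Lemma \ref{lem:geom}$(c)$, $d^{-1}\sum_jh(\ip{\vk v_j}{\vk\xi})$ is a Lipschitz function of $\vk\xi$ with constant $Cs_d$. By Gaussian concentration \citep[Theorem 5.6]{BLM2013}, it deviates from its mean by more than $\eps$ with probability at most
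\[
2\exp\big(-\eps^2/(2C^2s_d^2)\big)=2d^{-c\omega_d}.
\]
This proves Eq.\eqref{eq:trim}.

\emph{Step 2: the largest risks.} Fix $i$ such that $2\alpha/(1+\lambda_i^{-1/2})>\alpha+1$. By Lemma \ref{lem:geom}$(b)$, each row of $\Sigma_S$ has fewer than $i$ entries above $\lambda_i^{-1/2}$. For any fixed $c>0$ and uniformly for $y\ge cd$, Eq.\eqref{eq:pair} gives
\[
\sum_{j\ne l}\pk{X_j>y,\,X_l>y}\le id\,y^{-\alpha\lambda_2+o(1)}+d^2y^{-2\alpha/(1+\lambda_i^{-1/2})+o(1)},
\]
which is $o(d\oF(y))$. Hence $\pk{X_{(1)}>y}\sim d\oF(y)$ and $\pk{X_{(2)}>y}=o(d\oF(y))$.

We have
\[
X_{(1)}+T_k\le d\oX_S\le X_{(1)}+kX_{(2)}+T_k .
\]
Use Eq.\eqref{eq:trim} with $A=2\alpha+1$ and with $\eps x_0/4$ in place of $\eps$. Since $x\le d$, the exceptional probability is $o(d\oF(dx))$. Up to terms of that order, $\pk{\oX_S>\mu+x}$ therefore lies between $d\oF((1+\eps)dx)$ and $d\oF((1-2\eps)dx)$. Letting $\eps\downarrow0$ proves (i).

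(i)$\Rightarrow$(ii). We show that Eq.\eqref{eq:nagaev} fails, for some $x_0$, along any sequence of sets with $|S|=d\to\infty$ and $\lambda_S\le C_0\log d$. Choose $s>0$ with $C_0s^2<\alpha-1$. Since $f$ is non-decreasing and not constant, there are $b,x_0>0$ with
\[
\E\min(f(G_1+s),b)=\mu+2x_0 .
\]
The average of $\min(f(G_j+s),b)$ over $S$ lies in $[0,b]$, so it exceeds $\mu+x_0$ with probability at least $x_0/b$.

By Lemma \ref{lem:geom}$(a)$ there is $\vk y$ with $|\vk y|^2=\lambda_S$ such that the shift $\vk\xi\mapsto\vk\xi+s\vk y$ raises every $G_j$, $j\in S$, by at least $s$. The density of the shifted law with respect to the original one has second moment $\e^{s^2\lambda_S}$. The Cauchy--Schwarz inequality gives
\[
\pk{\oX_S>\mu+x_0}\ge(x_0/b)^2\,d^{-C_0s^2}.
\]
This is of larger order than $d\oF(dx_0)=d^{1-\alpha+o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:berman}]
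Lemma \ref{lem:geom}$(a)$ with equal weights gives
\[
\frac1{\lambda_i}\le\frac{2\sqrt i+1}{i}+\sup_{h>\sqrt i}|r(h)| .
\]
Under Berman's condition this is $o(1/\log i)$, and Theorem \ref{thm:nagaev} applies. If $r$ is non-negative and non-increasing, the same lemma gives $1/\lambda_{\{1,\dots,d\}}\ge r(d)$. The last part of the preceding proof then shows that Eq.\eqref{eq:nagaev} fails for these sets, for some $x_0$, unless $r(d)\log d\to0$.
\end{proof}

\end{document}
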